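# Doubly Fair Dynamic Pricing on the Sales Record

Claude

*Autonomous unpublished manuscript*

## Abstract

A pricing policy is *doubly fair* (Xu, Qiao and Wang, 2023) if two groups of customers are offered the same expected price and pay the same expected price when they buy. Existing guarantees evaluate each round's policy separately. We study what buyers and auditors can observe: the gap between the average prices that the two groups actually paid over $T$ rounds. Fair rounds do not add up to a fair record. Every procedurally fair algorithm with $O(\sqrt T)$ regret leaves a constant gap on some instance with two prices. We determine the minimax regret of keeping the expected gap below $\delta$. It is $\tilde\Theta(\sqrt{dT/\delta})$ for $d\le(\delta T)^{1/3}$ prices and $\tilde\Theta(T^{2/3}\delta^{-1/3})$ for continuous prices. If prices are continuous and both groups are price-sensitive, the realized averages can be made *exactly* equal with high probability, and the optimal regret for doing so is $\tilde\Theta(T^{3/4})$. Our algorithms run in polynomial time.

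## 1 Introduction

In online pricing (Kleinberg and Leighton, 2003), a seller learns demand from purchase decisions. With two groups of customers, the process is as follows.

> **Online pricing with two groups.** For $t=1,\dots,T$:
> 1. The seller chooses a price lottery for each group.
> 2. A customer arrives, with an observed group and a hidden valuation.
> 3. The customer is offered a price $p_t$ drawn from that group's lottery.
> 4. The customer buys, and pays $p_t$, if the valuation is at least $p_t$.

Xu et al. (2023) proposed two requirements for this process. *Procedural fairness* equalizes the expected offered prices, and *substantive fairness* equalizes the expected accepted prices. The second is meant to ensure that, for example, female buyers never discover that they paid more on average than male buyers. Their algorithm, FPA, has $\tilde O(\sqrt T)$ regret and no procedural unfairness. The substantive unfairness of its $T$ policies sums to $\tilde O(\sqrt T)$. They conclude that double fairness does not make learning harder.

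Buyers who compare receipts, however, average over the whole sales record, and such averages are subject to Simpson's paradox (Simpson, 1951).

**Example 1.** Two equally large groups have the following acceptance rates.

| | Price 0.5 | Price 1 |
|---|---|---|
| Group 1 | 0.4 | 0.4 |
| Group 2 | 0.8 | 0.2 |

Both prices earn 0.3 per customer, so a learner may use each half of the time. Suppose it always posts the same price to both groups. Then every round is perfectly doubly fair. Yet Group 1's buyers pay 0.75 on average and Group 2's buyers pay 0.60.

Thus a seller can produce the disparity that substantive fairness was designed to prevent merely by trying different prices. We ask what it costs to prevent it.

**Summary of Results.** We keep the arrival model, the procedural constraint and the revenue benchmark of Xu et al. We require the two realized average paid prices to differ by at most $\delta$ in expected absolute value. For $1/T\le\delta\le1$, the minimax regret is as follows, up to logarithmic factors.

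| Prices | Record unconstrained | Gap at most $\delta$ |
|---|---|---|
| $d$ prices, $d\le(\delta T)^{1/3}$ | $\sqrt{dT}$ | $\sqrt{dT/\delta}$ |
| $[0,1]$ | $T^{2/3}$ | $T^{2/3}\delta^{-1/3}$ |
| $[0,1]$, price-sensitive groups | $T^{2/3}$ | $\min\{T^{2/3}\delta^{-1/3},\,T^{3/4}\}$ |

- In every row, attaining the unconstrained regret rate is incompatible with a polynomially small gap. On a fixed menu, the gap $T^{-1/2}$ that FPA achieves per round costs $T^{3/4}$ regret on the record.
- In the first two rows, the constraint shortens the time available for learning from $T$ to $\delta T$. The disparity caused by exploration may be impossible to undo.
- In the last row it can be undone exactly, at a cost proportional to the amount of exploration.

**Technical Novelty.** After $\delta T$ rounds of exploration, the demand estimates can be far less accurate than $\delta$. The seller must therefore steer the record by feedback, and must commit beforehand to a region where steering is possible. This is delicate because the set of fair policies is non-convex, can be disconnected and can be arbitrarily thin. Our main structural result, Lemma 2, gives a dichotomy with absolute constants. Either a fixed price is nearly optimal, or there are nearly optimal policies that move each group's paid price up or down, independently, at a common offered price. We also show how to discretize prices while keeping both fairness constraints exact. The lower bounds rest on instances where the gap on the record controls the variance of all prices ever offered to one group.

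## 2 Related Works

**Dynamic Pricing.** Kleinberg and Leighton (2003) established the $\tilde\Theta(T^{2/3})$ rate for arbitrary valuations. Our lower bounds use their idea of perturbing an equal-revenue curve, together with the change of measure of Auer et al. (2002). One exploration routine uses optimism about both rewards and constraints, as in Agrawal and Devanur (2014) and Gangrade et al. (2022). Agrawal and Devanur also constrain time averages, but their feasible set is convex, so mixing feasible policies is harmless.

**Fairness in Machine Learning.** It is known that group fairness need not survive pooling. Blum et al. (2018) show that combining fair experts can violate equalized odds on non-i.i.d. sequences. They note that their full-information problem is trivial for i.i.d. inputs, whereas our lower bounds are for i.i.d. customers. Cano et al. (2025) enforce fairness on realized sequences by dynamic programming, given the input distribution. They observe that differences of ratios behave badly under concatenation, and that keeping both ratios in a common interval avoids this. Our feedback rule also uses a common target. It is an approachability rule (Blackwell, 1956), analyzed by exponential drift (Hajek, 1982).

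**Fairness in Pricing.** Cohen et al. (2022) study fairness constraints with known demand. Cohen et al. (2021), Chen et al. (2021), Chen et al. (2023) and Liu and Sun (2025) study fair pricing with demand learning. The closest work is Xu et al. (2023), who introduced substantive fairness. They remark that summing per-round unfairness ignores changes of policy, and they leave continuous prices and efficient computation open. To our knowledge, no earlier work bounds the regret of equalizing realized paid prices.

## 3 Problem Setup

**Problem Description.** The price set $V$ is either a menu of $d\ge2$ prices in $[0,1]$ or all of $[0,1]$. Customers are i.i.d. A customer belongs to group $e\in\{1,2\}$ with known probability $q_e>0$ and accepts price $v$ with unknown probability $F_e(v)$. Each $F_e$ is nonincreasing, and $F_e(0)=1$.

**Key Quantities.** For a lottery $\mu$ on $V$, define
$$r(\mu)=\mathbb E_\mu[v],\qquad A_e(\mu)=\mathbb E_\mu[F_e(v)],\qquad R_e(\mu)=\mathbb E_\mu[vF_e(v)],\qquad s_e(\mu)=\frac{R_e(\mu)}{A_e(\mu)}.$$
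These are the offered mean, the acceptance rate, the revenue and the accepted mean. Monotonicity of $F_e$ gives $s_e(\mu)\le r(\mu)$. We write $[v]$ for the point mass at $v$.

A policy $\pi=(\pi^1,\pi^2)$ has revenue $R(\pi)=\sum_eq_eR_e(\pi^e)$ and substantive unfairness $S(\pi)=|s_1(\pi^1)-s_2(\pi^2)|$. The procedurally fair policies form the set $\Pi=\{\pi:r(\pi^1)=r(\pi^2)\}$. Following Xu et al., let
$$\mathrm{OPT}=\sup\{R(\pi):\pi\in\Pi,\ S(\pi)=0\},\qquad \mathrm{Reg}_T=T\cdot\mathrm{OPT}-\mathbb E\sum_{t=1}^TR(\pi_t).$$

**Definition 1 (Record Unfairness).** Let $M_e$ be the number of sales to group $e$, and let $\bar s_e$ be their average price. The record unfairness after $T$ rounds is $\bar S_T=|\bar s_1-\bar s_2|$. It is $0$ if some $M_e=0$.

**Goal of Algorithm Design.** An algorithm is *$\delta$-fair on the record* if it only plays policies in $\Pi$ and has $\mathbb E\bar S_T\le\delta$ on every instance. We seek the least worst-case regret among such algorithms. Offered prices need no further treatment. Playing in $\Pi$ already keeps their realized averages within $\tilde O(T^{-1/2})$ of each other, by Azuma's inequality.

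**Technical Assumptions.** The first assumption is that of Xu et al., and it holds throughout. The second is used only where stated.

**Assumption 1 (Least Acceptance Rate).** $F_e\ge F_{\min}$ on $V$ for both groups, for a known constant $F_{\min}>0$.

**Assumption 2 (Price Sensitivity).** $V=[0,1]$, and $F_e(1/2)\le1-\eta$ for both groups, for a known constant $\eta>0$.

We take $T\ge3$ and put $L=\log T$. Positive constants $c,C$, and those hidden by $O(\cdot)$, depend only on $q_1$, $F_{\min}$ and, under Assumption 2, $\eta$.

## 4 Algorithm

Our Bracketed Pricing Algorithm (BPA) works on a finite menu. Its components are defined in Section 4.1. The constants $c_0,c_1$ are sufficiently small, and $C_1$ is sufficiently large.

> **Algorithm 1 (BPA).** Put $n=\lfloor c_0\delta T\rfloor$, $\varepsilon=\sqrt{dL/n}$ and $\gamma=C_1\varepsilon$.
> 1. If $n=0$ or $\varepsilon>c_1$, post one fixed price in all $T$ rounds.
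> 2. Otherwise, if $\varepsilon\le n/T$, play the *optimistic policy* in each of the first $n$ rounds. Then commit to the one whose *width* was smallest when it was played.
> 3. Otherwise, cycle through the menu for $n$ rounds, posting the same price to both groups. Under the empirical demands, find the highest value among all fixed prices and all $3\gamma$-*brackets* with level in $\gamma\mathbb Z\cap[-3L,3L]$. For the remaining rounds, post that price or run that bracket with *feedback*.

### 4.1 Algorithm Components

**Optimistic Policy.** Let $\hat F_e(v)$ be the empirical acceptance rate from $n_e(v)$ observations, or $0$ if there are none. Put $w_e(v)=2\sqrt{L/\max\{1,n_e(v)\}}$. The optimistic policy maximizes $\sum_eq_e\mathbb E_{\pi^e}[v(\hat F_e+w_e)]$ over $\pi\in\Pi$ and $s\in\varepsilon\mathbb Z\cap[0,1]$, subject to
$$\big|\mathbb E_{\pi^e}[(v-s)\hat F_e]\big|\le\mathbb E_{\pi^e}[w_e]+\varepsilon\qquad(e=1,2).\tag{1}$$
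Its width is $W=\sum_eq_e\mathbb E_{\pi^e}[w_e]$.

**Brackets.** Rescale prices by $x(v)=(v-v_{\min})/(v_{\max}-v_{\min})$, and define
$$P_e(\mu)=\mathbb E_\mu[xF_e],\qquad Q_e(\mu)=\mathbb E_\mu[(1-x)F_e],\qquad \ell_e(\mu)=\log\frac{P_e(\mu)}{Q_e(\mu)}.$$
Thus $\ell_e$ is the log-odds of the rescaled accepted mean. It is finite when $v_{\min}<r(\mu)<v_{\max}$.

An *$m$-bracket at level $\ell$* consists of four lotteries $\mu_1^\pm,\mu_2^\pm$, with a common offered mean in $(v_{\min},v_{\max})$, such that
$$\ell_e(\mu_e^-)\le\ell-m,\qquad \ell_e(\mu_e^+)\ge\ell+m\qquad(e=1,2).$$
Its *value* is $\sum_eq_e\min\{R_e(\mu_e^-),R_e(\mu_e^+)\}$. The value of a fixed price is its revenue.

**Feedback.** Put $\xi=e^\ell/(1+e^\ell)$. Let $Z_e$ be the sum of $x(p_t)-\xi$ over the sales to group $e$ since exploration ended. Group $e$ receives $\mu_e^-$ if $Z_e>0$ and $\mu_e^+$ otherwise. All four resulting policies belong to $\Pi$.

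**Exact Settlement.** Under Assumption 2, we can instead remove the gap at the end. Below, $\theta$ is a small constant and $K$ is a large one. If $T$ is below a constant threshold, the algorithm simply posts a fixed price.

> **Algorithm 2.** Put $N=\lceil(T/L)^{1/4}\rceil$, $\varepsilon=1/N$ and $n=\lceil T/N\rceil$.
> 1. Cycle through $\{0,1/N,\dots,1\}$ for $n$ rounds. Compute the optimistic pair $(\hat\pi,s)$ on this menu.
> 2. Play $\hat\pi$ until $Kn$ rounds remain. Put $u=s$ if $s\le1-\theta^2$, and $u=1-\theta$ otherwise.
> 3. In each remaining round, label the groups $i,j$ so that currently $\bar s_i\ge\bar s_j$. Put $Y=M_i(\bar s_i-\bar s_j)$.
>    - If $Y>\bar s_j$, offer group $j$ the price $u$, and offer group $i$ the lottery on $\{0,1\}$ with mean $u$.
>    - If $Y\le\bar s_j$, offer both groups the price $\bar s_j-Y$.

### 4.2 Computational Cost

For fixed $s$, the optimistic policy solves a linear program. For fixed $\ell$, so does the best bracket, since its constraints have the forms $P_e\ge e^{\ell+m}Q_e$ and $P_e\le e^{\ell-m}Q_e$. Each program has $O(d)$ variables. Each search uses $O(L/\varepsilon)$ programs, so both algorithms run in polynomial time.

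## 5 Regret and Unfairness Analysis

Complete proofs are in Appendix A.

### 5.1 Regret Upper Bounds

**Theorem 1 (Regret and Record Unfairness).** For every $\delta\in(0,1]$, BPA is $\delta$-fair on the record. On any menu of $d$ prices,
$$\mathrm{Reg}_T=O\big(\sqrt{dT\log T/\delta}\big).$$
For $V=[0,1]$, running BPA on a suitable uniform grid gives
$$\mathrm{Reg}_T=O\big(T^{2/3}(\log T/\delta)^{1/3}\big)$$
against the best doubly fair policy on the whole interval.

The proof uses two structural facts. Neither constant depends on the menu or on $F_{\min}$.

**Lemma 2 (Fixed Price or Bracket).** On any finite menu and for any $m>0$, some fixed price or some $m$-bracket has value at least $e^{-4m}\,\mathrm{OPT}$.

**Lemma 3 (Exact Discretization).** Restricting prices from $[0,1]$ to $\{0,1/N,\dots,1\}$ lowers $\mathrm{OPT}$ by at most $4/N$.

*Proof sketch of Theorem 1.* Exploration moves the record by $O(n/T)$. If $\varepsilon\le n/T$, the learned policy is already fair enough. Otherwise, Lemma 2 gives an $O(\varepsilon)$-optimal fixed price or bracket that is robust to the estimation error. Feedback keeps $|Z_e|$ of order $L/\varepsilon\le n$. In both cases the regret is $O(\varepsilon T)$. ∎

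**Theorem 4 (Exact Equality).** Under Assumption 2, Algorithm 2 only plays policies in $\Pi$, has regret $O(T^{3/4}\log^{1/4}T)$, and ends with $\bar S_T=0$ with probability at least $1-1/T$.

In particular, Algorithm 2 is $\delta$-fair on the record for every $\delta\ge1/T$.

### 5.2 Regret Lower Bounds

**Theorem 5 (Regret Lower Bounds).** Fix $q_1\in(0,1)$ and $F_{\min}\le1/8$, and let $\delta\in[0,1]$. Every algorithm that is $\delta$-fair on the record has worst-case regret at least:

- **(a)** $cT\min\{1/d,\sqrt{d/(\delta T+\log T)}\}$, on a menu of $d\ge2$ prices that depends only on $d$ and $q_1$;
- **(b)** $cT(\delta T+\log T)^{-1/3}$, on $[0,1]$;
- **(c)** $c\min\{T^{2/3}\delta^{-1/3},T^{3/4}\}$, on the instances satisfying Assumption 2, whenever $\eta\le\eta_0$. Here $\eta_0>0$ depends only on $q_1$.

On the hard instances, a fixed price is optimal among *all* policies in $\Pi$. A seller who knew the demands would have zero regret and an exactly fair record, so the loss comes entirely from learning. Theorems 1, 4 and 5 together give the table in Section 1.

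### 5.3 Unfairness Lower Bound with Optimal Revenue

Taking $d=2$ in Theorem 5(a) gives the following.

**Corollary 6.** There is a two-price menu with this property. Suppose an algorithm plays in $\Pi$ and has regret at most $B\sqrt T$ on every instance, where $B\ge1$ is a constant. Then, for large $T$, it has $\mathbb E\bar S_T\ge c/B^2$ on some instance.

Likewise, the $\tilde O(\sqrt T)$ regret rate of FPA forces a gap of at least $1/\mathrm{polylog}(T)$.

## 6 Discussion

**The Acceptance Assumption Cannot Be Dropped.** Take equal groups, $V=\{1/2,1\}$ and $F_2=(1,3/4)$. Let $F_1$ be either $(1,0)$ or $(1/4,0)$, so that the optimal price is $1/2$ or $1$, respectively. The instances look identical until a Group 1 customer is offered $1/2$. Sublinear regret on the first instance forces this to happen with probability tending to one. On the second instance, that customer buys with probability $1/4$, which fixes $\bar s_1=1/2$ forever. Sublinear regret there drives $\bar s_2$ to $1$ in probability. Hence every no-regret algorithm playing in $\Pi$ has $\mathbb E\bar S_T\ge1/8-o(1)$.

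**Audits at Every Date.** Our constraint applies at a known date $T$. Imposing one tolerance at all dates, starting from the first round, essentially rules out learning. This is true even if sampling noise is ignored. Write $\bar\pi_t=\frac1t\sum_{\tau\le t}\pi_\tau$.

**Proposition 7.** Let $V=[0,1]$, $F_{\min}\le1/8$ and $\delta\le c/\log^2T$. Suppose an algorithm plays in $\Pi$ and, on every instance, has $\max_tS(\bar\pi_t)\le\delta$ with probability at least $0.9$. Then its worst-case regret is $\Omega(T)$.

**Remaining Questions.** Lemma 2 uses the fact that there are two groups, and we do not know the rates for more groups. We have not optimized the dependence on $q_1$, $F_{\min}$ or $\eta$. Our lower bounds also hold against a benchmark that is itself allowed a gap of $\delta$, but our upper bounds are proved only against $\mathrm{OPT}$.

## 7 Conclusion

We determined the minimax regret of equalizing the average prices that two groups actually pay. This requirement changes the rate of learning, even when the best policy is a single price for everyone. In the worst case, a tolerance of $\delta$ leaves only about $\delta T$ rounds for exploration. With continuous prices and price-sensitive groups, exact equality costs $\tilde\Theta(T^{3/4})$.

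## Appendix A. Proof Details

"With high probability" means with probability at least $1-C/T^2$. Every round produces a sale to group $e$ with conditional probability at least $q_eF_{\min}$. Hence $M_1,M_2\ge cT$ with high probability, under any algorithm.

### A.1 Proof of Lemma 2

Let $\sigma(\mu)$ be the lottery on $\{v_{\min},v_{\max}\}$ with the same mean as $\mu$. The map $\sigma$ is linear. Writing $\bar x=\mathbb E_\mu[x]$, we have
$$P_e(\sigma(\mu))=\bar xF_e(v_{\max})\le P_e(\mu),\qquad Q_e(\sigma(\mu))=(1-\bar x)F_e(v_{\min})\ge Q_e(\mu).$$
Suppose $0<\bar x<1$. We call moving along the segment from $\mu$ to $\sigma(\mu)$ *spreading*. It preserves the mean, weakly lowers $P_e$ and weakly raises $Q_e$. Since $R_e=v_{\max}P_e+v_{\min}Q_e$, any two points $\mu',\mu''$ of the segment satisfy
$$|\log R_e(\mu')-\log R_e(\mu'')|\le|\ell_e(\mu')-\ell_e(\mu'')|.\tag{2}$$

The difference $\ell_1(\sigma(\mu))-\ell_2(\sigma(\mu))$ does not depend on $\mu$. Label the groups so that it is nonnegative, and put
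$$\Gamma(\mu)=\ell_2(\mu)-\ell_1(\sigma(\mu)).$$
Spreading $\mu$ fully then lowers $\ell_2$ by at least $\Gamma(\mu)$.

Assume that every fixed price earns less than $e^{-4m}\mathrm{OPT}$. Let $\pi$ be an optimal doubly fair policy, which exists by compactness. It is not a fixed price, so its mean is interior. Fairness gives
$$\Gamma(\pi^2)=\ell_1(\pi^1)-\ell_1(\sigma(\pi^1))\ge0.$$

*Case 1: $\Gamma(\pi^2)\ge2m$.* Take $\mu_e^+=\pi^e$, and obtain $\mu_e^-$ by spreading until $\ell_e$ has fallen by $2m$. This is an $m$-bracket. By (2), its value is at least $e^{-2m}\mathrm{OPT}$.

*Case 2: $\Gamma(\pi^2)<2m$.* Consider the linear functional
$$\Lambda(\mu)=q_1R_1(\sigma(\mu))+q_2R_2(\mu).$$
By (2), $\Lambda(\pi^2)\ge e^{-2m}\mathrm{OPT}$. Some point mass $[v]$ maximizes $\Lambda$. For every $\mu$ on the segment from $\pi^2$ to $[v]$,
$$\Lambda(\mu)\ge e^{-2m}\mathrm{OPT}>e^{2m}\big(q_1R_1(\mu)+q_2R_2(\mu)\big),$$
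because the expression in parentheses is an average of fixed-price revenues. Hence $R_1(\sigma(\mu))>e^{2m}R_1(\mu)$. In particular $\sigma(\mu)\ne\mu$, so the mean of $\mu$ is interior. Now (2) gives
$$\ell_1(\mu)-\ell_1(\sigma(\mu))>2m.\tag{3}$$

At a point mass, $\ell_1=\ell_2$. Thus (3) implies $\Gamma([v])>2m$. By continuity, some $\mu$ on the segment has $\Gamma(\mu)=2m$.

Take $\mu_2^+=\mu$, and obtain $\mu_2^-$ by spreading until $\ell_2$ has fallen by $2m$. Take $\mu_1^-=\sigma(\mu)$, and obtain $\mu_1^+$ by moving toward $\mu$ until $\ell_1$ has risen by $2m$, which (3) permits. These lotteries form an $m$-bracket at level $\ell_2(\mu)-m$. By (2), its value is at least $e^{-2m}\Lambda(\mu)\ge e^{-4m}\mathrm{OPT}$. ∎

### A.2 Proof of Lemma 3

Take a doubly fair policy with accepted mean $s$ and offered mean $r$. Its revenue is at most $s$, so we may assume $s>2/N$. Let $s'$ be the grid point in $(s-2/N,\,s-1/N]$, and put $\kappa=s'/s$.

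For each group, we construct a grid lottery with accepted mean $\kappa s$, offered mean $\kappa r$, and at least $\kappa$ times the original acceptance rate. The resulting policy is doubly fair. It loses at most $s-\kappa^2s\le4/N$ in revenue.

Fix a group, with demand $F$. Call the offered mean minus the accepted mean the *excess*. By Carathéodory's theorem, we may assume that the lottery has finite support. Since $\mathbb E[(v-s)F]=0$, it is a mixture of $[s]$ and two-point lotteries with accepted mean $s$. Among lotteries with a common accepted mean, both the excess and the acceptance rate are linear. So it suffices to treat each component, scaling its excess by $\kappa$. We replace $[s]$ by $[s']$.

Consider a component on $u<s<w$. Put $y=s-u$, $z=w-s$, $\alpha=F(u)$ and $\beta=F(w)$. Its weights are proportional to $(\beta z,\alpha y)$. Its excess $g$ and acceptance rate $A$ are therefore
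$$g=\frac{1-\beta/\alpha}{1/z+(\beta/\alpha)/y},\qquad A=\alpha\Big(1-\frac gz\Big)=\beta\Big(1+\frac gy\Big).\tag{4}$$
Round $u,w$ down to grid points $u',w'$. Then $s'-u'\le y$ and $w'-s'\ge z$. If $u'<s'$, let $\nu$ be the lottery on $\{u',w'\}$ with accepted mean $s'$. Otherwise, let $\nu=[s']$.

*Case 1: the excess of $\nu$ exceeds $\kappa g$.* Then $u'<s'$. Mix $\nu$ with $[s']$ to obtain excess $\kappa g$, and let $A'$ be the resulting acceptance rate. Since $F\ge\beta$ on the support,
$$A'(s'-u')=\mathbb E[(v-u')F]\ge\beta(s'-u'+\kappa g).$$
Thus $A'\ge\beta(1+\kappa g/y)\ge\kappa A$.

*Case 2: the excess of $\nu$ is at most $\kappa g$.* Consider the lottery on $\{0,1\}$ with accepted mean $s'$. We have $s'\ge\kappa y$, $1-s'\ge\kappa z$ and $F(1)/F(0)\le\beta/\alpha$. By the first formula in (4), its excess is at least $\kappa g$. Mix it with $\nu$ to obtain excess $\kappa g$.

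Every point of the resulting support is either at most $\min\{u,s'\}$, or equal to $w'$, or equal to $1$. So $(w'-v)(F(v)-\alpha)\ge0$ on the support, and
$$A'(w'-s')=\mathbb E[(w'-v)F]\ge\alpha(w'-s'-\kappa g).$$
Thus $A'\ge\alpha(1-g/z)=A$. ∎

### A.3 Proof of Theorem 1

In branch 1 of BPA, $\bar S_T=0$ and the claimed regret bound is $\Omega(T)$, so there is nothing to prove. In the other branches $n\ge dL/c_1^2$. Hence $d\le n$ and $T$ is large. We show that
$$\mathrm{Reg}_T\le C\varepsilon T,\qquad\mathbb E\bar S_T\le Cn/T,\tag{5}$$
with $C$ independent of $c_0\le1/2$. Choosing $c_0\le1/C$ then proves the theorem for finite menus.

By Hoeffding's inequality and a union bound, with high probability $|\hat F_e-F_e|\le w_e$ at all prices and times. The failure events contribute only $O(1)$ to the regret and $O(T^{-2})$ to $\mathbb E\bar S_T$.

**Branch 2.** An optimal doubly fair policy satisfies (1) for some grid value of $s$. The optimistic pair $(\pi_t,s)$, of width $W_t$, therefore satisfies
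$$\mathrm{OPT}-R(\pi_t)\le2W_t,\qquad |s_e(\pi_t^e)-s|\le\frac{2W_t/q_e+\varepsilon}{F_{\min}}.\tag{6}$$
The width $W_t$ is the conditional expectation of $w_e(v)$ at the pair $(e,v)$ sampled in round $t$. Summing over visits to each of the $2d$ pairs and applying Cauchy–Schwarz gives
$$\mathbb E\sum_{t\le n}W_t\le C\sqrt{dnL}=C\varepsilon n.$$
The committed policy $\hat\pi$ thus has expected width at most $C\varepsilon$. This gives the regret bound in (5), and also $\mathbb ES(\hat\pi)\le C\varepsilon$.

In the last $T-n$ rounds, each group's number of sales and total payment are within $C\sqrt{TL}$ of their conditional means, with high probability. Exploration adds at most $n$ to each. Hence
$$|\bar s_e-s_e(\hat\pi^e)|\le C\big(n/T+\sqrt{L/T}\big).\tag{7}$$
Since $\sqrt{L/T}\le\varepsilon\le n/T$, this proves (5).

**Branch 3: regret.** Exploration costs at most $n<\varepsilon T$. With high probability, each pair $(e,v)$ is observed at least $cn/d$ times. Choosing first $C_1$ and then $c_1$, we get
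$$|\log(\hat F_e/F_e)|\le\gamma\le1.$$
So every estimated $\ell_e$ is accurate to within $2\gamma$, and every estimated value is accurate to within a factor $e^{\gamma}$.

Apply Lemma 2 with $m=6\gamma$. If it returns a fixed price, that price is a candidate in the search. If it returns a bracket, let $\bar x$ be the bracket's rescaled mean.

- If $\bar x\le1/T$, the fixed price $v_{\min}$ earns at least the bracket's value minus $1/T$.
- If $\bar x\ge1-1/T^2$, let $v$ be the least price with $x(v)\ge1-1/T$. Each lottery has mass at most $1/T$ below $v$. So the fixed price $v$ earns at least the bracket's value minus $2/T$.
- Otherwise, its level is at most $2L+\log(1/F_{\min})\le3L$ in absolute value. Under $\hat F$, it is a $3\gamma$-bracket at one of the searched levels.

In every case, the selected candidate has true value at least $\mathrm{OPT}-C\gamma$. Each subsequent round earns at least this value in expectation, which proves the regret bound.

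**Branch 3: unfairness.** If a fixed price is selected, then $\bar s_e$ is within $n/M_e$ of it, and (5) follows.

Otherwise, the selected bracket is a true $\gamma$-bracket. Let $X$ be the next increment of $Z_e$, so $|X|\le1$. Since $x-\xi=(1-\xi)x-\xi(1-x)$, conditionally on the past we have
$$\mathbb EX=q_e\big[(1-\xi)P_e-\xi Q_e\big],\qquad \mathbb EX^2\le\mathbb E|X|\le q_e\big[(1-\xi)P_e+\xi Q_e\big].$$
When $Z_e>0$, the lottery in use satisfies $(1-\xi)P_e\le e^{-\gamma}\xi Q_e$. Thus $\mathbb EX\le-\lambda\,\mathbb EX^2$, where $\lambda=\tanh(\gamma/2)$. It follows that
$$\mathbb Ee^{\lambda X}\le1+\lambda\mathbb EX+\lambda^2\mathbb EX^2\le1.$$
When $Z_e\le0$, the next value of $e^{\lambda Z_e}$ is at most $3$. Hence $\mathbb Ee^{\lambda Z_e}\le1+3T$ at time $T$. The same argument applies to $-Z_e$, so Jensen's inequality gives
$$\mathbb E|Z_e|\le CL/\varepsilon\le Cn.$$
Finally, $|x(\bar s_e)-\xi|\le(n+|Z_e|)/M_e$ for both groups. This proves (5).

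**Continuous prices.** If $\delta T<L$, post a fixed price. Otherwise, use the grid with $N=\lceil(\delta T/L)^{1/3}\rceil$. By Lemma 3, the regret is at most
$$4T/N+C\sqrt{NTL/\delta}=O\big(T^{2/3}(L/\delta)^{1/3}\big).\qquad∎$$

### A.4 Proof of Theorem 4

Every policy used belongs to $\Pi$. We may assume that $T$ is large. With high probability, all confidence radii after exploration are $O(\sqrt{NL/n})=O(\varepsilon)$. By (6) and Lemma 3,
$$R(\hat\pi)\ge\mathrm{OPT}-C\varepsilon,\qquad |s_e(\hat\pi^e)-s|\le C\varepsilon.$$
The regret is therefore $O(\varepsilon T+(K+1)n)=O(T^{3/4}L^{1/4})$.

Write $A_e=A_e(\hat\pi^e)$ and $X=T|\bar s_1-\bar s_2|$. As in (7), with high probability settlement starts with $X\le Cn$, where $C$ does not depend on $K$. Settlement lasts $o(T)$ rounds, so throughout it
$$M_e=(1+o(1))q_eA_eT,\qquad \bar s_e=s+o(1).$$
Also $s\ge\mathrm{OPT}-o(1)\ge F_{\min}-o(1)$.

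**Drift.** A sale at price $p$ changes $\bar s_e$ by $(p-\bar s_e)/(M_e+1)$. So $X$ has bounded increments. When $Y>\bar s_j$, the expected change of $T(\bar s_i-\bar s_j)$ is $D+o(1)$, where
$$D=\frac{u(1-s)F_i(1)-(1-u)s}{A_i}+\frac{(s-u)F_j(u)}{A_j}.$$

If $s\le1-\theta^2$, then $u=s$. Assumption 2 gives $D\le-s\theta^2\eta$.

Otherwise $u=1-\theta$, and the offered mean of $\hat\pi$ is at least $1-\theta^2-o(1)$. By Markov's inequality, each $\hat\pi^e$ has mass at most $2\theta$ below $u$. Hence
$$A_i\le F_i(u)+2\theta\le1-\eta+2\theta.$$
Comparing $\hat\pi$ with the fixed price $u$ gives
$$\sum_eq_eF_e(u)\le\mathrm{OPT}+\theta\le\sum_eq_eA_e+2\theta.$$
These two displays imply $q_j(F_j(u)-A_j)\le4\theta$. Using also $F_i(1)\le A_i$, we obtain
$$D\le\theta^2-\frac{\theta(1-\theta^2)}{1-\eta+2\theta}+\theta(1+C\theta)\le-\frac{\theta\eta}2$$
for small enough $\theta$.

Choose a constant $C_0$ that exceeds the increment bound and is large enough that $X>C_0$ implies $Y>1$. Above $C_0$, the process $X$ has drift at most $-c$. By Azuma's inequality, when started from $x$, it stays above $C_0$ for $k\ge Cx$ rounds with probability at most $e^{-ck}$. So, with high probability, it enters $[0,C_0]$ within $Cn$ rounds, and every later excursion lasts at most $CL$ rounds.

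**Closing the gap.** Suppose $X\le C_0$, so that $Y\le C_0$. While $Y>\bar s_j$, a sale to group $i$ at price $0$ lowers $Y$ by exactly $\bar s_j\ge F_{\min}/2$. Once $Y\le\bar s_j$, a sale to group $i$ at price $\bar s_j-Y$ makes the averages equal. Each such sale has conditional probability at least $c$.

Thus every visit to $[0,C_0]$ leads to equality within $C$ rounds, with conditional probability at least a constant. With high probability, one of $CL$ disjoint attempts succeeds. This takes at most $Cn+CL^2\le Kn$ rounds in total. Afterwards $Y=0$, and the algorithm posts the common average, which preserves equality. The total failure probability is $O(T^{-2})$, hence at most $1/T$. ∎

### A.5 Proof of Theorem 5

Constants in this proof depend only on $q_1$.

**Step 1: the instances.** Put $a=1$ for (a) and (b). Put $a=1-\eta_0$ for (c), where $\eta_0\le1/4$ is chosen below. Let $F_1=a$ on $(0,1]$, and define
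$$H=q_1a+\frac{q_2}4,\qquad b_0=\frac H{q_1a+5q_2/8},\qquad b=\frac H{q_1a+q_2/2}.$$
Then $b_0\ge H\ge1/4$ and $1-b\ge q_2/4$. Fix an integer $k\ge1$ and $0<\Delta\le q_2/(64k)$. The *base instance* has
$$F_2(v)=\begin{cases}5/8+(b_0-v)/8,&0<v<b_0,\\ (H/v-q_1a)/q_2,&b_0\le v\le b,\\ 1/4+\Delta/q_2+(1-v)/8,&b<v\le1.\end{cases}$$
It satisfies $F_2(v)-F_2(v')\ge(v'-v)/8$ whenever $v<v'$. Therefore, for every lottery $\mu$,
$$\mathrm{Cov}_\mu(v,F_2)\le-\mathrm{Var}_\mu(v)/8.\tag{8}$$

Group 1's revenue is $a$ times the offered mean. Every $\pi\in\Pi$ thus has
$$R(\pi)=\mathbb E_{\pi^2}[\rho(v)],\qquad\rho(v)=v\big(q_1a+q_2F_2(v)\big).$$
Hence $\mathrm{OPT}=\max_V\rho$, and no round has negative regret. In the base instance, $\rho(1)=H+\Delta$ and
$$\rho(1)-\rho(v)\ge\begin{cases}\Delta,&v\le b,\\(1-v)/8,&v>b.\end{cases}\tag{9}$$

Define $b_0=v_0<\dots<v_k=b$ by $F_2(v_j)=5/8-j/(8k)$. *Instance $j$*, for $1\le j\le k$, changes $F_2$ only on $(v_{j-1},v_j]$, where it becomes
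$$\max\big\{F_2(v),\ F_2(v_j)+2\Delta/(q_2v_j)\big\}.$$
This is still nonincreasing, since $2\Delta/(q_2v_j)\le1/(8k)$. In instance $j$ we have $\rho(v_j)=H+2\Delta$, so every price above $b$ loses at least $\Delta$.

All these instances satisfy Assumption 1, and in case (c) they satisfy Assumption 2. For (a), we take $k=d-1$ and $V=\{v_1,\dots,v_k,1\}$.

**Step 2: price variance appears on the record.** Work in the base instance. Let $\bar\pi=\frac1T\sum_t\pi_t$, and let $r_t$ and $\bar r$ be the offered means of $\pi_t$ and $\bar\pi$. Put $\Sigma=\mathrm{Var}_{\bar\pi^2}(v)$. Let $e_t$ be the group arriving in round $t$.

For adapted variables with $|X_t|\le1$ and fixed $\vartheta\in(0,1]$, the inequality $e^y\le1+y+y^2$ for $|y|\le1$ yields an exponential supermartingale. With probability at least $1-T^{-3}$,
$$\sum_tX_t\le\sum_t\mathbb E_{t-1}X_t+\vartheta\sum_t\mathbb E_{t-1}X_t^2+3L/\vartheta.$$
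Apply this with $\vartheta=q_1q_2/64$, for every $y\in\{0,1/T,\dots,1\}$, to the two sequences
$$(p_t-y)\mathbf 1\{\text{sale to group 2}\}\qquad\text{and}\qquad(y-r_t)\mathbf 1\{e_t=1\}.$$
For both, the conditional second moments sum to at most $T\,\mathbb E_{\bar\pi^2}(v-y)^2$. Taking the $y$ nearest to $\bar r$ and using (8), we obtain, with high probability,
$$\bar s_2\le\bar r-\frac{q_2\Sigma}{16}+\frac{CL}T,\qquad\sum_{t:e_t=1}(\bar r-r_t)\le\vartheta T\Sigma+CL.\tag{10}$$

If $a=1$, every Group 1 customer buys, and $M_1\ge q_1T/2$ with high probability. Then (10) gives
$$\bar s_1-\bar s_2\ge\frac{q_2\Sigma}{32}-\frac{CL}T+\frac1{M_1}\sum_{t:e_t=1}(p_t-r_t).$$
Define the last term to be $0$ when $M_1=0$. It is bounded by $1$ in absolute value. It has mean zero, because conditioning on the whole sequence of groups fixes $M_1$ and leaves a martingale sum. Therefore
$$\mathbb E\Sigma\le C(\delta+L/T).\tag{11}$$

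If $a=1-\eta_0$, then $\bar\pi^1(\{0\})\le1-\bar r$ implies
$$s_1(\bar\pi^1)=\frac{a\bar r}{a+\eta_0\bar\pi^1(\{0\})}\ge\bar r-2\eta_0(1-\bar r).$$
By Azuma's inequality and (10), with high probability
$$\bar S_T\ge q_2\Sigma/16-2\eta_0(1-\bar r)-C\sqrt{L/T}.\tag{12}$$

**Step 3: exploration is limited.** Suppose that the regret is at most $\Delta T/100$ on all $k+1$ instances. Put
$$\lambda=\bar\pi^2([0,b]),\qquad z=\mathbb E_{\bar\pi^2}\big[(1-v)\mathbf 1\{v>b\}\big].$$
By (9) and Markov's inequality, the event $\mathcal G=\{\lambda\le0.1,\ z\le\Delta\}$ has probability at least $0.9$ in the base instance.

On $\mathcal G$, the mass of $\bar\pi^2$ above $(1+b)/2$ is at least $0.9-2\Delta/(1-b)\ge1/2$. Hence
$$\Sigma\ge\lambda(1-b)^2/8\ge\lambda q_2^2/128.$$
In cases (a) and (b), apply (11). In case (c), apply (12) with $1-\bar r\le\lambda+z$ and $\eta_0=q_2^3/8192$. We get $T\,\mathbb E[\lambda\mathbf 1_{\mathcal G}]\le n_0$, where
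$$n_0=\begin{cases}C(\delta T+L)&\text{in (a) and (b)},\\ C(\delta T+\Delta T+\sqrt{TL})&\text{in (c)}.\end{cases}$$
Put $n_1=\min\{10n_0,T/10\}$. By Markov's inequality again, the event $\mathcal E=\{T\lambda\le n_1\}$ has probability at least $0.8$ in the base instance.

**Step 4: change of measure.** Halt the process just before any round whose policy would bring $\sum_t\pi_t^2([0,b])$ above $n_1$. Then $\mathcal E$ is the event that the process is never halted.

Instance $j$ differs from the base instance only when Group 2 is offered a price in $(v_{j-1},v_j]$. There the acceptance probabilities lie in $[1/2,5/8]$ and differ by at most $C\Delta$. These intervals are disjoint. By the chain rule, the laws of the halted process satisfy
$$\sum_{j=1}^k\mathrm{KL}(\mathbb P_{\rm base}\,\|\,\mathbb P_j)\le C\Delta^2n_1.$$
If $\Delta\le c\sqrt{k/n_0}$, some $j$ has divergence at most $0.1$. Pinsker's inequality then gives $\mathbb P_j(\mathcal E)\ge1/2$. On $\mathcal E$, instance $j$ incurs regret at least $0.9\Delta T$, which contradicts the supposition of Step 3.

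The worst-case regret therefore exceeds $\Delta T/100$ whenever
$$\Delta\le c\min\big\{1/k,\ \sqrt{k/n_0}\big\}.$$
Taking $k=d-1$ proves (a), and taking $k=\lceil(\delta T+L)^{1/3}\rceil$ proves (b).

For (c), put $\delta'=\max\{\delta,T^{-1/4}\}$, $k=\lceil(\delta'T)^{1/3}\rceil$ and $\Delta=c'/k$, with $c'$ small. Then $\Delta\le\delta'$, so $n_0\le C\delta'T$ and the condition holds. The resulting bound is $cT(\delta'T)^{-1/3}$, as claimed. ∎

### A.6 Proof of Proposition 7

Use the base instance of Section A.5 with $a=1$, once with $\Delta=q_2/8$ and once with $\Delta=-q_2/8$. Both are valid demands and satisfy (8). Write $\bar r_t$ for the offered mean of $\bar\pi_t$.

By (8), $S(\bar\pi_t)\le\delta$ implies $\mathrm{Var}_{\bar\pi_t^2}(v)\le8\delta$. If $t\le t'\le2t$, the variance at time $t'$ is at least $(\bar r_t-\bar r_{t'})^2/2$. So $|\bar r_t-\bar r_{t'}|\le4\sqrt\delta$. Summing over doubling times gives, with probability at least $0.9$,
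$$|\bar r_T-r_1|\le4\sqrt\delta\,\lceil\log_2T\rceil\le(1-b)/4.$$

The average regret is at least $(q_2/8)(1-\bar r_T)$ in the first instance, and at least $(q_2/8)(\bar r_T-b)_+$ in the second. The initial mean $r_1$ has the same law in both. With probability at least $1/2$, it lies on one particular side of $(1+b)/2$. In one of the two instances, the average regret is therefore at least $q_2(1-b)/32$ with probability at least $0.4$. ∎

## References

- S. Agrawal and N. Devanur (2014). Bandits with concave rewards and convex knapsacks. *EC*.
- P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire (2002). The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*.
- D. Blackwell (1956). An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*.
- A. Blum, S. Gunasekar, T. Lykouris and N. Srebro (2018). On preserving non-discrimination when combining expert advice. *NeurIPS*.
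- F. Cano, T. Henzinger, B. Könighofer, K. Kueffner and K. Mallik (2025). Fairness shields: Safeguarding against biased decision makers. *AAAI*; arXiv:2412.11994.
- X. Chen, J. Lyu, X. Zhang and Y. Zhou (2021). Fairness-aware online price discrimination with nonparametric demand models. arXiv:2111.08221.
- X. Chen, D. Simchi-Levi and Y. Wang (2023). Utility fairness in contextual dynamic pricing with demand learning. arXiv:2311.16528.
- M. Cohen, A. Elmachtoub and X. Lei (2022). Price discrimination with fairness constraints. *Management Science*.
- M. Cohen, S. Miao and Y. Wang (2021). Dynamic pricing with fairness constraints. SSRN working paper.
- A. Gangrade, T. Chen and V. Saligrama (2022). Safe linear bandits over unknown polytopes. arXiv:2209.13694.
- B. Hajek (1982). Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability*.
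- R. Kleinberg and T. Leighton (2003). The value of knowing a demand curve: Bounds on regret for online posted-price auctions. *FOCS*.
- P. Liu and W. W. Sun (2025). Fairness-aware contextual dynamic pricing with strategic buyers. arXiv:2501.15338.
- E. H. Simpson (1951). The interpretation of interaction in contingency tables. *Journal of the Royal Statistical Society, Series B*.
- J. Xu, D. Qiao and Y.-X. Wang (2023). Doubly fair dynamic pricing. *AISTATS*, PMLR 206:9941–9975; arXiv:2209.11837.
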